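# Multilevel scenario programs and minimax PAC bounds for inverse reinforcement learning in continuous spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a cost function from expert demonstrations and a generative model, in a discounted Markov decision process with state dimension $d_X$ and action dimension $d_A$. Kamoutsi et al. showed that a scenario program reaches accuracy $\epsilon$ with about $\epsilon^{-(d_X+d_A+2)}$ simulator calls, times a polynomial in the number $n$ of basis functions. We introduce a linear program whose sampled constraints are estimated at geometrically spaced accuracies. With $Q$ calls, its solution violates the Bellman inequality by $\tilde O(\sqrt{n/Q})$ in $L^2$, in every dimension and for every sampling distribution. Under the earlier hypotheses, the program removes the polynomial dependence on $n$. Under a coverage condition with constant $\kappa$, which holds for every bounded transition density, it needs only $\tilde O(n\kappa\,\epsilon^{-(d_A+2)})$ calls. Finally, we prove matching lower bounds for adaptive learners that know the expert exactly. These show that the state dimension cannot be removed from the exponent without an additional condition.

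## 1 Introduction

Inverse reinforcement learning (IRL) asks for a cost function under which an observed expert acts optimally [2]. In robotics and related applications, states and actions are continuous, and the state often has many more coordinates than the control input. It therefore matters how the required amount of data depends on each of the two dimensions.

Kamoutsi, Schmitt-Förster, Sutter, Cevher and Lygeros [1] gave PAC guarantees for this setting. They express IRL as a linear program with one Bellman inequality per state-action pair, and restrict costs and values to $n_c$ and $n_u$ basis functions. They keep $N$ random inequalities and estimate each from $k$ simulated transitions. Their main result [1, Theorem 4.2] places the recovered cost in the $(\varepsilon_{\rm approx}+\epsilon)$-inverse feasibility set, where $\varepsilon_{\rm approx}$ is the error due to the bases. The number $Nk$ of calls grows as $\epsilon^{-(d+2)}$, where $d=d_X+d_A$. In [1, Remark 4.1] they raise the question of how to choose the sampling distribution, and suggest that the expert's occupancy measure might give a bound that scales better.

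**Contributions.** We obtain the same guarantee from fewer samples by letting $k$ vary between constraints (Theorem 4.2 and Corollary 4.1). The table gives the comparison for uniform sampling on cubes and $n_c\asymp n_u\asymp n$. Bounds on the basis functions and their coefficients are held fixed, and logarithms are omitted.

| Result | Simulator calls | Demonstrations |
|---|---|---|
| [1, Theorem 4.2] | $n^{2+d/2}\,\epsilon^{-(d_X+d_A+2)}$ | $n(1-\gamma)^{-2}\epsilon^{-2}$ |
| This paper, same hypotheses | $\epsilon^{-(d_X+d_A+2)}$ | $\epsilon^{-2}$ |
| This paper, coverage constant $\kappa$ | $n\kappa\,\epsilon^{-(d_A+2)}$ | $\epsilon^{-2}$ |

The last row only requires the state occupancy densities to be bounded in $L^q$ for $q=1+1/(d_A+1)$. This order is critical, and we find the sharp exponent for every smaller $q>1$.

More generally, for any sampling distribution $\mathbb P$ the error is $\tilde O(\omega_{\mathbb P}(\sqrt{n/Q}))$, where $\omega_{\mathbb P}$ is a modulus of continuity of the dynamics. Over every Lipschitz control model we construct IRL problems on which no adaptive learner beats $\inf_{\mathbb P}\omega_{\mathbb P}(\sqrt{n/Q})$ by more than a constant (Theorem 5.1). This gives a criterion for choosing $\mathbb P$. It also shows that knowing the expert's occupancy measure does not remove the curse of dimensionality.

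**Related literature.** Sample complexity bounds for IRL are known for tabular models [4], linear MDPs [5], and continuous states with finitely many actions [6]. The suboptimality gap used below is the compatibility measure of [5]. Recent fast rates for regularized IRL [7] and noiseless inverse optimization [8] concern the number of demonstrations, whereas our focus is on simulator calls. Our demonstration bound uses the standard coordinatewise argument of [3]. To our knowledge, [1] gives the best previous simulator bound for the present problem.

We rely on the scenario theorem of Campi and Garatti [9], applied to several families of constraints by conditioning, as in [10]. The analysis of [1] passes from violation probabilities to uniform bounds through [11]. We instead integrate the violation against occupancy measures, in the spirit of constraint sampling [12] and concentrability [14].

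For forward problems, the use of bounded densities against the curse of dimensionality goes back to Rust [13]. The exponent $d+2$ for finite-horizon Lipschitz problems is discussed in [19]. The works [16, 17] study the cost of estimating one optimal value with finitely many actions, and [17] shows that noise can remove the state dimension from that exponent. Multilevel Monte Carlo [22] is applied to regularized control in [18]. All of these concern a given cost.

Dividing a budget evenly between many rough tests and few accurate ones is Levin's work investment strategy [20], which also underlies Hyperband [21]. Describing minimax rates by a modulus of continuity is due to Donoho and Liu [23]. Our lower bounds use Assouad's method and the hidden-bump constructions of Lipschitz bandits [24].

**Basic definitions and notations.** We write $\langle\mu,f\rangle=\int f\,d\mu$ and $f_+=\max\{f,0\}$. The Lipschitz seminorm is $|f|_{\rm L}$, and $\|f\|_{\rm L}=\|f\|_\infty+|f|_{\rm L}$. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_{p,\mathbb P}$, and $B_r(z)$ is an open ball. The symbol $\tilde O$ hides logarithmic factors.

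## 2 Markov decision processes and occupancy measures

**Control model.** A model is a tuple $(\mathcal X,\mathcal A,\mathsf P,\nu_0,\gamma)$ with transition law $\mathsf P$, initial distribution $\nu_0$ and discount factor $\gamma\in(0,1)$. We give $\mathcal Z=\mathcal X\times\mathcal A$ the metric $\|x-x'\|_2+\|a-a'\|_2$ and set
$$\mathsf Pu(x,a)=\int u(x')\,\mathsf P(dx'|x,a),\qquad T_\gamma^*u(x,a)=u(x)-\gamma\mathsf Pu(x,a).$$
The following hypothesis of [1] is in force throughout.

**Assumption 2.1 (Lipschitz model).** The sets $\mathcal X$ and $\mathcal A$ are compact subsets of Euclidean spaces, and $|\mathsf Pu|_{\rm L}\le L_{\mathsf P}|u|_{\rm L}$ for every Lipschitz $u$. All costs are Lipschitz.

The optimal value function $V_c^\star$ of a cost $c$ is then continuous and satisfies $T_\gamma^*V_c^\star\le c$. The optimal discounted cost from $\nu_0$ equals $\langle\nu_0,V_c^\star\rangle$ [25].

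**Occupancy measures.** Policies may be randomized and history-dependent. The normalized occupancy measure of $\pi$ is the probability measure
$$\mu^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathrm{Law}^\pi(x_h,a_h).$$
Its state marginal is $\mu^\pi_{\mathcal X}$, and $\mu^{\rm E}$ denotes the measure of the expert policy $\pi_{\rm E}$. Telescoping gives, for every $\pi$ and every bounded measurable $u$,
$$\langle\mu^\pi,T_\gamma^*u\rangle=(1-\gamma)\langle\nu_0,u\rangle.\tag{2.1}$$

## 3 Inverse feasibility and a modulus of continuity

We recall the solution concept of [1] in our normalization.

**Definition 3.1 ([1, Definition 3.2]).** A cost $c$ belongs to $\mathcal C^\varepsilon(\pi_{\rm E})$ if some Lipschitz $u$ satisfies
$$\langle\mu^{\rm E},c-T_\gamma^*u\rangle\le(1-\gamma)\varepsilon,\qquad c-T_\gamma^*u\ge-\varepsilon\ \text{ on }\mathcal Z.\tag{3.1}$$

We will use the three functionals
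$$\Delta(c)=\sup_\pi\langle\mu^{\rm E}-\mu^\pi,c\rangle,\qquad S(f)=\sup_\pi\langle\mu^\pi,f\rangle,\qquad \Phi(c,u)=\langle\mu^{\rm E},c\rangle-(1-\gamma)\langle\nu_0,u\rangle.$$
By (2.1), $\Phi(c,u)=\langle\mu^{\rm E},c-T_\gamma^*u\rangle$.

**Proposition 3.1 (From violations to inverse feasibility).** Let $c,u$ be Lipschitz, $t\in\mathbb R$ and $f=(T_\gamma^*u-c-t)_+$.

1. We have $\Delta(c)\le\Phi(c,u)+t+S(f)$ and $\Delta(c+f)\le\Phi(c,u)+t+\langle\mu^{\rm E},f\rangle$.
2. If $c\in\mathcal C^\varepsilon(\pi_{\rm E})$, then $\Delta(c)\le(2-\gamma)\varepsilon$. If $\Delta(c)<(2-\gamma)\varepsilon$, then $c\in\mathcal C^\varepsilon(\pi_{\rm E})$.

Part 2 is essentially [1, Proposition 3.1]. We include a proof that uses only continuity of $V_c^\star$, which need not be Lipschitz when $\gamma L_{\mathsf P}>1$ [26].

*Proof.* Integrate $T_\gamma^*u-c\le t+f$ against $\mu^\pi$ and use (2.1) to obtain the first inequality. The second is the first applied to the cost $c+f$, whose violation is zero. Under (3.1), the first inequality with $t=\varepsilon$ gives $\Delta(c)\le(2-\gamma)\varepsilon$.

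Conversely, take a Lipschitz $v$ with $\|v-V_c^\star\|_\infty\le\eta$, and put $u=v+(\varepsilon-2\eta)/(1-\gamma)$. Then $c-T_\gamma^*u\ge-\varepsilon$ and $\Phi(c,u)\le\Delta(c)-\varepsilon+3\eta$. If $\Delta(c)<(2-\gamma)\varepsilon$, the last expression is at most $(1-\gamma)\varepsilon$ for small $\eta$. ∎

Thus a violation $f$ need not be uniformly small, because only $S(f)$ enters. The next definition measures how large $S(f)$ can be when $f$ is hard to detect by sampling.

**Definition 3.2 (Modulus).** Let $\mathcal L=\{f:\mathcal Z\to[0,\infty):\|f\|_{\rm L}\le1\}$. For a probability measure $\mathbb P$ on $\mathcal Z$ and $s>0$, set
$$\omega_{\mathbb P}(s)=\sup\{S(f):f\in\mathcal L,\ \|f\|_{2,\mathbb P}\le s\},\qquad \omega_\star(s)=\inf_{\mathbb P}\omega_{\mathbb P}(s).$$

Both moduli are nondecreasing, and constant functions show that they are at least $\min\{s,1\}$. Replacing $f$ by $f/C$ shows that both satisfy
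$$\omega(Cs)\le C\omega(s)\qquad(C\ge1).\tag{3.2}$$

For explicit rates we use the following structure.

**Assumption 3.1 (Product sampling).** $\mathbb P=\lambda\otimes\varrho$, and $\varrho(B_r(a))\ge b_Ar^{d_A}$ for all $a\in\mathcal A$ and $r\in(0,1]$, where $b_A>0$.

This covers the uniform law on a cube of dimension $d_A$, and on a finite set with $d_A=0$. For $p\ge1$, the *coverage constant* $\kappa_p\in[1,\infty]$ is the least number such that
$$\langle\mu^\pi_{\mathcal X},v\rangle^p\le\kappa_p\int v^p\,d\lambda\quad\text{for all }\pi\text{ and all bounded measurable }v\ge0.\tag{3.3}$$
By duality, $\kappa_p=\sup_\pi\|d\mu_{\mathcal X}^\pi/d\lambda\|_{q,\lambda}^p$ with $1/p+1/q=1$.

If $\nu_0\le\kappa\lambda$ and $\mathsf P(\cdot|z)\le\kappa\lambda$ for all $z$, Jensen's inequality gives $\kappa_p\le\kappa$ for every $p$. The condition on $\nu_0$ can be dropped by replacing $\lambda$ with $(\lambda+\nu_0)/2$ and $\kappa$ with $2\kappa$. In particular, models with truncated Gaussian transitions are covered.

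**Proposition 3.2 (Bounds on the modulus).** Let Assumption 3.1 hold and put $p_0=d_A+2$.

1. We have $\omega_{\mathbb P}(s)\le2(\kappa_{p_0}s^2/b_A)^{1/p_0}$.
2. Suppose also that $\lambda(B_r(x))\ge b_Xr^{d_X}$ for all $x$ and $r\in(0,1]$, where $b_X>0$. Put $d=d_X+d_A$. Then, for $p\ge p_0$,
$$\omega_{\mathbb P}(s)\le C\kappa_p^{1/p}s^{2/E_p},\qquad E_p=\frac{(d+2)p}{p+d_X},$$
where $C$ depends only on $d,p,b_X,b_A$.

*Proof.* Let $f\in\mathcal L$ with $\|f\|_{2,\mathbb P}\le s$, and put $v(x)=\max_af(x,a)\le1$. The function $f(x,\cdot)$ is at least $v(x)/2$ on a ball of radius $v(x)/2$. Hence
$$b_A\int(v/2)^{p_0}\,d\lambda\le s^2.\tag{3.4}$$
Since $\langle\mu^\pi,f\rangle\le\langle\mu^\pi_{\mathcal X},v\rangle$, part 1 follows from (3.3).

The function $v$ is 1-Lipschitz, so the same argument in the state variable gives $\int v^{p_0}d\lambda\ge b_X(\|v\|_\infty/2)^{d+2}$. With (3.4), this yields $\|v\|_\infty\le Cs^{2/(d+2)}$. Therefore
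$$\int v^p\,d\lambda\le\|v\|_\infty^{p-p_0}\int v^{p_0}\,d\lambda\le Cs^{2(p+d_X)/(d+2)},$$
and (3.3) gives part 2. ∎

The exponent $E_p$ equals $d_A+2$ at $p=p_0$ and increases to $d+2$ as $p\to\infty$.

## 4 Recovering a cost function from sampled constraints

### 4.1 Function classes and normalization

Let $\mathbf F$ be a compact convex set of Lipschitz pairs $(c,u)$, of dimension at most $n-1$. Fix $K,\Lambda_0>0$ such that, on $\mathbf F$,
$$\|c\|_\infty,\|u\|_\infty\le K,\qquad |c|_{\rm L}+(1+L_{\mathsf P})|u|_{\rm L}\le\Lambda_0,$$
and put $\Lambda=6K+\Lambda_0$. Our benchmark is
$$\varepsilon_{\mathbf F}=\frac1{2-\gamma}\min_{(c,u)\in\mathbf F}\Big\{\Phi(c,u)+\max_{\mathcal Z}(T_\gamma^*u-c)\Big\}\ \ge0.\tag{4.1}$$
If a pair in $\mathbf F$ satisfies (3.1), then $\varepsilon_{\mathbf F}\le\varepsilon$. So $\varepsilon_{\mathbf F}$ is at most the value of the inverse program of [1] over the same set, which is the quantity bounded by $\varepsilon_{\rm approx}$ in [1, Proposition 4.2].

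We call $\mathbf F$ an *$\ell_1$ class* if, as in [1], its elements are of the form
$$c=\sum_{i\le n_c}\alpha_ic_i,\qquad u=\sum_{i\le n_u}\beta_iu_i,\qquad\|\alpha\|_1,\|\beta\|_1\le\theta.$$
In that case we take $n=n_c+n_u+1$ and $K=\theta\max\{K_c,K_u\}$, where $K_c=\max_i\|c_i\|_\infty$ and $K_u=\max_i\|u_i\|_\infty$.

**Remark 4.1 (Normalization).** Any known convex normalization can be included in $\mathbf F$, such as the simplex constraints in the sample-based program of [1]. The other normalization in [1] is $I(c,u):=\int_{\mathcal Z}(c-T_\gamma^*u)\,dz=1$, which involves $\mathsf P$. For an $\ell_1$ class, Hoeffding's inequality gives a linear Monte Carlo estimate with $|\hat I-I|\le\iota$ uniformly, with probability $1-\delta$. This takes $O(K^2\mathrm{vol}(\mathcal Z)^2\iota^{-2}\log(n/\delta))$ preliminary calls. Imposing $|\hat I-1|\le\iota$ retains all exactly normalized pairs, so it does not increase the benchmark, and it guarantees $|I-1|\le2\iota$.

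In the programs below, ties are broken by least Euclidean norm in fixed coordinates, and optimizers are taken to be measurable as in [1]. We use the following known result.

**Proposition 4.1 (Scenario theorem [9]).** Let $\Theta\subset\mathbb R^n$ be closed and convex, and let $\Theta_\zeta$ be closed convex sets indexed by a random element $\zeta$. Suppose that each intersection of $\Theta$ with finitely many $\Theta_\zeta$ has nonempty interior, and that a given linear objective attains its minimum there. Let $\hat w$ be the minimizer for $N$ independent draws, and put $V(w)=\Pr_\zeta[w\notin\Theta_\zeta]$. Then, for $\vartheta\in(0,1)$,
$$\Pr[V(\hat w)>\vartheta]\le\sum_{i<n}\binom Ni\vartheta^i(1-\vartheta)^{N-i}.$$

The right side is at most $2^n(1-\vartheta/2)^N\le e^{n-N\vartheta/2}$. Thus, with probability at least $1-\delta$,
$$V(\hat w)\le\frac{2(n+\log(1/\delta))}{N}.\tag{4.2}$$
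We always apply this inside the affine hull of $\mathbf F\times\mathbb R$.

### 4.2 Known dynamics and expert occupancy measure

The scenario program of [1, Theorem 4.1] minimizes $\varepsilon\ge0$ over $(c,u)\in\mathbf F$ subject to (3.1), with the second inequality imposed only at $N$ independent draws from $\mathbb P$. Denote its solution by $(\tilde c,\tilde u,\tilde\varepsilon)$. Under coverage, this unchanged program already has an exponent independent of $d_X$.

**Theorem 4.1 (Known dynamics).** Let Assumption 3.1 hold with $d_A\ge1$, and let $\epsilon,\delta\in(0,1)$. If
$$N\ge\frac{2\kappa_{d_A}}{b_A}\Big(\frac\Lambda\epsilon\Big)^{d_A}\big(n+\log(1/\delta)\big),$$
then $\tilde c\in\mathcal C^{\tilde\varepsilon+\epsilon}(\pi_{\rm E})$ with probability at least $1-\delta$.

*Proof.* Every pair in $\mathbf F$ is feasible for large $\varepsilon$, so Proposition 4.1 applies. Let $f=(T_\gamma^*\tilde u-\tilde c-\tilde\varepsilon)_+$ and $v(x)=\max_af(x,a)$. Then $f(x,\cdot)>0$ on a ball of radius $v(x)/\Lambda\le1$. By (4.2), with probability at least $1-\delta$,
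$$b_A\int(v/\Lambda)^{d_A}\,d\lambda\le\mathbb P[f>0]\le\frac{b_A}{\kappa_{d_A}}\Big(\frac\epsilon\Lambda\Big)^{d_A}.$$
Now (3.3) gives $S(f)\le\epsilon$. By Proposition 3.1, $\Delta(\tilde c)\le(2-\gamma)\tilde\varepsilon+\epsilon<(2-\gamma)(\tilde\varepsilon+\epsilon)$, and the claim follows. ∎

### 4.3 Sample-based recovery with a multilevel program

We now assume that $\mathsf P$ is accessible only through a generative model, and $\pi_{\rm E}$ only through demonstrations. Let $\hat\Phi$ be a linear estimate of $\Phi$ computed from the demonstrations, and put $\xi=\sup_{\mathbf F}|\hat\Phi-\Phi|$. For $m$ independent trajectories of length $H\ge1$, we use
$$\hat\Phi(c,u)=\frac{1-\gamma}m\sum_{i=1}^m\Big[\sum_{h<H}\gamma^hc(x_h^i,a_h^i)-u(x_0^i)\Big].$$

**Proposition 4.2 (Demonstrations).** Let $\mathbf F$ be an $\ell_1$ class and $K_0=\theta(K_c+(1-\gamma)K_u)$. If
$$m\ge\frac{128K_0^2}{\epsilon^2}\log\frac{2n}\delta,\qquad H\ge\frac{\log(8K_0/\epsilon)}{1-\gamma},$$
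then $\xi\le\epsilon/4$ with probability at least $1-\delta$.

*Proof.* One trajectory contributes at most $K_c$ in absolute value for each $c_i$, and at most $(1-\gamma)K_u$ for each $u_i$. Truncation causes a bias of at most $\theta K_c\gamma^H$. Hoeffding's inequality and a union bound over the basis functions give $\xi\le K_0\big(\gamma^H+\sqrt{2\log(2n/\delta)/m}\big)\le\epsilon/4$. ∎

**Sampling process.** Fix an integer $J\ge1$ and $\delta\in(0,1)$. For $j=1,\dots,J$, set
$$Q=J4^J,\quad \ell=\log(2Q/\delta),\quad N_j=4^{J-j},\quad k_j=4^j,\quad \eta_j=K2^{-j}\sqrt{2\ell}.$$
A *level-$j$ scenario* $\zeta$ consists of a pair $z=(x,a)\sim\mathbb P$ and $k_j$ independent successors $x'_1,\dots,x'_{k_j}\sim\mathsf P(\cdot|z)$. Its empirical residual is
$$r_\zeta(c,u)=u(x)-\frac\gamma{k_j}\sum_{i=1}^{k_j}u(x_i')-c(z).$$
We draw $N_j$ scenarios at level $j$, independently of each other and of the demonstrations. This uses exactly $Q$ simulator calls. The *multilevel sampled inverse program* is
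$$\begin{aligned}\min_{(c,u)\in\mathbf F,\ |t|\le3K}\quad&\hat\Phi(c,u)+t\\ \text{s.t.}\qquad& r_\zeta(c,u)\le t+\eta_j\quad\text{for every }j\text{ and every drawn level-}j\text{ scenario }\zeta.\end{aligned}\tag{MSIP}$$
It has at most $Q$ sampled constraints, and it is a linear program when $\mathbf F$ is a polytope. It requires no knowledge of dimensions, Lipschitz constants or coverage constants.

**Theorem 4.2 (Multilevel scenario guarantees).** Let $\mathbb P$ be any probability measure on $\mathcal Z$, and let $(\hat c,\hat u,\hat t)$ solve (MSIP). Put
$$\hat f=(T_\gamma^*\hat u-\hat c-\hat t)_+,\qquad s_Q=18KJ\sqrt{\frac{\ell(n+\ell)}Q}.$$
Conditionally on the demonstrations, the following hold with probability at least $1-\delta$.

1. $\|\hat f\|_{2,\mathbb P}\le s_Q$ and $\Phi(\hat c,\hat u)+\hat t\le(2-\gamma)\varepsilon_{\mathbf F}+2\xi$.
2. $\hat c\in\mathcal C^\varepsilon(\pi_{\rm E})$ for
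$$\varepsilon=\varepsilon_{\mathbf F}+2\xi+\Lambda\,\omega_{\mathbb P}(s_Q/\Lambda).$$
3. If $\mathbb P\ge\mu^{\rm E}/2$, then $\hat c$ is within $L^2(\mathbb P)$-distance $s_Q$ of $\mathcal C^{\varepsilon_{\mathbf F}+2\xi+2s_Q}(\pi_{\rm E})$.

*Proof.* Fix $(c,u)\in\mathbf F$, and condition on the pair $z$ of a level-$j$ scenario. For either choice of sign, Hoeffding's inequality gives
$$\Pr\Big[\pm\big(r_\zeta(c,u)-(T_\gamma^*u-c)(z)\big)\ge\eta_j\ \Big|\ z\Big]\le e^{-k_j\eta_j^2/(2K^2)}=\frac\delta{2Q}.\tag{4.3}$$

*Step 1: the objective.* Let $(c^\circ,u^\circ)$ attain (4.1), and put $t^\circ=\max(T_\gamma^*u^\circ-c^\circ)\in[-3K,3K]$. By (4.3) and a union bound over at most $Q$ scenarios, this triple is feasible for (MSIP) with probability at least $1-\delta/2$. On that event,
$$\Phi(\hat c,\hat u)+\hat t\le\hat\Phi(c^\circ,u^\circ)+t^\circ+\xi\le(2-\gamma)\varepsilon_{\mathbf F}+2\xi.$$

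*Step 2: one tail bound per level.* Fix $j$, and condition on the scenarios of all other levels. Then (MSIP) is a scenario program with $N_j$ independent constraints. Since $|r_\zeta|\le3K$, every pair in $\mathbf F$ satisfies all possible constraints when $t\ge3K-\eta_J$. So the interior condition of Proposition 4.1 holds.

Apply (4.2) with $\delta/(2J)$ in place of $\delta$, remove the conditioning, and take a union bound over $j$. With probability at least $1-\delta/2$, for every $j$, the solution violates the constraint of a fresh level-$j$ scenario with probability at most $2(n+\ell)/N_j$.

The fresh scenario is independent of the solution, so (4.3) applies to $(\hat c,\hat u)$. Whenever $\hat f(z)\ge2\eta_j$, the fresh constraint is therefore violated with conditional probability at least $1/2$. It follows that
$$\mathbb P[\hat f\ge2\eta_j]\le\frac{4(n+\ell)}{N_j},\qquad j=1,\dots,J.\tag{4.4}$$

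*Step 3: summation over levels.* Since $\ell>2$, we have $\eta_1\ge K$ and hence $\hat f\le6K\le6\eta_1$. For $j\ge2$, we have $\hat f\le4\eta_j$ on the set $\{2\eta_j\le\hat f<2\eta_{j-1}\}$. Thus, pointwise,
$$\hat f^2\le4\eta_J^2+36\sum_{j=1}^J\eta_j^2\,\mathbf 1\{\hat f\ge2\eta_j\}.$$
The allocation was chosen so that $\eta_j^2/N_j=\eta_J^2=2K^2\ell J/Q$ for every $j$. By (4.4),
$$\|\hat f\|_{2,\mathbb P}^2\le\frac{2K^2\ell J}Q\big(4+144J(n+\ell)\big)\le s_Q^2.$$
This proves part 1.

*Step 4: inverse feasibility.* We have $\hat f/\Lambda\in\mathcal L$, so $S(\hat f)\le\Lambda\omega_{\mathbb P}(s_Q/\Lambda)$. Proposition 3.1 gives
$$\Delta(\hat c)\le(2-\gamma)\varepsilon_{\mathbf F}+2\xi+\Lambda\omega_{\mathbb P}(s_Q/\Lambda)<(2-\gamma)\varepsilon,$$
and part 2 follows. If $\mathbb P\ge\mu^{\rm E}/2$, then $\langle\mu^{\rm E},\hat f\rangle\le\sqrt2\,s_Q$. Proposition 3.1 then places $\hat c+\hat f$ in the set named in part 3. ∎

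With a common number $k$ of successors at all $N$ pairs, this argument gives only $\|\hat f\|_{2,\mathbb P}^2=\tilde O(1/k+n/N)$, that is, a rate of $(n/Q)^{1/4}$. The levels improve the rate to $(n/Q)^{1/2}$, because large violations can be detected from few successors.

**Corollary 4.1 (Sample complexity).** Let $0<\epsilon\le K$ and $\xi\le\epsilon/4$, and put $\ell_n=\log(2nQ/\delta)$. Then $\hat c\in\mathcal C^{\varepsilon_{\mathbf F}+\epsilon}(\pi_{\rm E})$ with probability at least $1-3\delta$ in each of the following cases.

(a) As in [1], $\mathbf F$ is an $\ell_1$ class and $\mathbb P(B_r(z))\ge g(r)>0$ for all $z$ and $r>0$. Moreover,
$$Q\ge\frac{512\,\ell_n^3K^2}{\epsilon^2\,g(\epsilon/(12\Lambda_0))}.$$

(b) Assumption 3.1 holds and, for an absolute constant $C$,
$$Q\ge C\ell^4\,\frac{n\,\kappa_{d_A+2}}{b_A}\,\frac{K^2}{\epsilon^2}\Big(\frac{4\Lambda}\epsilon\Big)^{d_A}.$$

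(c) The hypotheses of Proposition 3.2(2) hold and, for a constant $C'$ depending only on $d,p,b_X,b_A$,
$$Q\ge C'\ell^4\,n\,\big(\kappa_p^{1/p}\Lambda/\epsilon\big)^{E_p}.$$

*Proof.* By Theorem 4.2(1) and Proposition 3.1, it suffices to show that $S(\hat f)\le\epsilon/2$. Since $J\le\ell$, we have $s_Q^2\le648K^2n\ell^4/Q$. Substituting into Proposition 3.2 proves (b) and (c).

For (a), put $\eta_j'=K2^{-j}\sqrt{2\ell_n}\ge\eta_j$. Apply Hoeffding's inequality to each $u_i$ and each drawn scenario. With probability at least $1-\delta$, every level-$j$ residual is within $\eta_j'$ of its true value, uniformly over $\mathbf F$. Hence $\hat f\le2\eta_j'$ at every level-$j$ pair.

Let $r=\epsilon/(12\Lambda_0)$, and let $j$ be the least positive integer with $\eta_j'\le\epsilon/8$. Then $4^j\le512K^2\ell_n/\epsilon^2$. The condition on $Q$ gives $j\le J$, $N_j\ge\ell_n/g(r)$ and $Q\ge1/g(r)$.

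A maximal $2r$-separated subset of $\mathcal Z$ has at most $1/g(r)$ points. Except with probability $e^{-N_jg(r)}/g(r)\le\delta$, each of them is within $r$ of a level-$j$ pair. Every point of $\mathcal Z$ is then within $3r$ of such a pair, and so $\hat f\le\epsilon/4+3\Lambda_0r=\epsilon/2$. ∎

**Remark 4.2 (Curse of dimensionality).** For a system with one control input and a bounded transition density, case (b) needs $\tilde O(\epsilon^{-3})$ calls in any state dimension, compared with $\tilde O(\epsilon^{-(d_X+3)})$ in [1]. For finitely many actions it needs $\tilde O(\epsilon^{-2})$. These statements concern the exponent. The constants $\kappa_p$, $\Lambda$ and $n$ can still grow with $d_X$, and density bounds can do so exponentially; see [15].

## 5 Lower bounds

We show that the rate in Theorem 4.2(2) is unimprovable over every choice of dynamics, in the following sense. Fix any model $\mathcal M_0$ satisfying Assumption 2.1 and an integer $R\ge1$. Until the end of the proof of Theorem 5.1, the symbols $S,\mathcal L,\omega_{\mathbb P},\omega_\star$ refer to $\mathcal M_0$.

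**Extensions of a model.** Add to the state a label $i\in\{1,\dots,R\}$, stored as a unit coordinate vector, and two bits $y=(y_1,y_2)$. Add to the action a switch $o\in\{0,1\}$. Initially $i$ and $y$ are uniform and independent of each other and of $x_0$. The label never changes, and $x$ evolves as in $\mathcal M_0$.

An *extension* is specified by unknown parameters $(f_i,\sigma_i)\in\mathcal L\times\{1,2\}$, one for each label. Given the current state and action, the next bits are independent of each other and of $x'$, with
$$\Pr[y_\sigma'=1]=\tfrac12-\tfrac14\,o\,f_i(x,a)\,\mathbf 1\{\sigma=\sigma_i\}.$$
Coupling the coordinates separately shows that every extension satisfies Assumption 2.1 with constant $L_{\mathsf P}+2$. The expert follows a fixed policy of $\mathcal M_0$ with $o=0$, so its trajectory law is the same in all extensions.

The candidate costs are $c_\alpha=\alpha_{i,1}y_1+\alpha_{i,2}y_2$, where each $(\alpha_{i,1},\alpha_{i,2})$ is a probability vector. We take $\mathbf F=\{(c_\alpha,c_\alpha)\}$, so that $n=R+1$, $K=1$ and $\Lambda=L_{\mathsf P}+10$ are admissible. Directly,
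$$T_\gamma^*c_\alpha-c_\alpha=-\frac\gamma2+\frac\gamma4\,\alpha_{i,\sigma_i}\,o\,f_i(x,a).$$
Given the label, the bits act only as private randomization for the control of $x$. Therefore (2.1) gives
$$\Delta(c_\alpha)=\frac\gamma{4R}\sum_{i=1}^R\alpha_{i,\sigma_i}S(f_i).\tag{5.1}$$
Taking $\alpha_{i,\sigma_i}=0$ for all $i$ shows that $\varepsilon_{\mathbf F}=0$, and that the expert is exactly optimal for a cost in the class.

**Theorem 5.1 (Minimax rate over any dynamics).** Consider learners that know $\mathcal M_0$, the expert policy and its trajectory law. They make at most $Q$ simulator calls, possibly adaptive and randomized, and return a cost $c_{\hat\alpha}$.

1. For every learner there is an extension on which, with probability at least $1/7$,
$$\Delta(c_{\hat\alpha})\ge\frac\gamma{1280}\,\omega_\star\big(\sqrt{R/Q}\big).$$
2. For $Q=J4^J$, there is a sampling distribution, the same for all extensions, with which (MSIP) achieves
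$$\Delta(c_{\hat\alpha})\le C(1+L_{\mathsf P})\,\ell^2\,\omega_\star\big(\sqrt{R/Q}\big)$$
with probability at least $1-\delta$. Here $C$ is an absolute constant.

*Proof. Step 1: a prior that is hard for every query.* Put $s=\frac1{10}\sqrt{R/Q}$ and $\mathcal H=\{f\in\mathcal L:S(f)\ge\omega_\star(s)/2\}$. We claim that some finitely supported law $\varpi$ on $\mathcal H$ satisfies
$$\mathbb E_{f\sim\varpi}f(z)^2\le2s^2\qquad\text{for all }z\in\mathcal Z.\tag{5.2}$$
Otherwise, the convex hull of $\{f^2:f\in\mathcal H\}$ is disjoint from the open convex set $\mathcal O=\{\psi\in C(\mathcal Z):\max\psi<2s^2\}$. By the Hahn–Banach and Riesz theorems, a nonzero signed measure $\mathbb P$ satisfies $\langle\mathbb P,\psi\rangle\le\langle\mathbb P,f^2\rangle$ for all $\psi\in\mathcal O$ and $f\in\mathcal H$.

The set $\mathcal O$ is stable under subtraction of nonnegative continuous functions, so $\mathbb P\ge0$. Normalize $\mathbb P$ to a probability measure. Then $\|f\|_{2,\mathbb P}^2\ge2s^2$ on $\mathcal H$, which forces $\omega_{\mathbb P}(s)\le\omega_\star(s)/2$. This contradicts $\omega_{\mathbb P}(s)\ge\omega_\star(s)>0$.

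*Step 2: one label.* Draw all $f_i\sim\varpi$ and all $\sigma_i$ uniformly, independently. Put $N=8Q/R$ and fix $i$. Stop the learner if it attempts more than $N$ queries with label $i$. Let $D_i$ be the event that it is stopped or returns $\hat\alpha_{i,\sigma_i}\ge1/2$.

Let $\mathbf P_i$ be the joint law of the parameters and the stopped transcript, including the learner's random seed. Let $\mathbf P_i^0$ be the corresponding law when queries with label $i$ are answered with fair bits. Under $\mathbf P_i^0$, the transcript is independent of $(f_i,\sigma_i)$. Hence $\mathbf P_i^0(D_i)\ge1/2$.

For $v\in[0,1]$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\tfrac v4)\big)=-\tfrac12\log(1-v^2/4)\le v^2/6.$$
The chain rule, the independence just noted, and (5.2) give $\mathrm{KL}(\mathbf P_i^0\|\mathbf P_i)\le Ns^2/3$. By Pinsker's inequality,
$$\mathbf P_i(D_i)\ge\tfrac12-\sqrt{Ns^2/6}\ge\tfrac38.$$

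*Step 3: all labels.* In the unstopped run, at most $R/8$ labels receive more than $N$ queries. So the fraction of labels with $\hat\alpha_{i,\sigma_i}\ge1/2$ has mean at least $1/4$. Being at most one, this fraction is at least $1/8$ with probability at least $1/7$. On that event, (5.1) and (3.2) give
$$\Delta(c_{\hat\alpha})\ge\frac\gamma{128}\,\omega_\star(s)\ge\frac\gamma{1280}\,\omega_\star\big(\sqrt{R/Q}\big).$$
Some extension in the support of the prior has this property, which proves part 1.

*Step 4: attainment.* Choose $\mathbb P$ with $\omega_{\mathbb P}(\sqrt{R/Q})\le2\omega_\star(\sqrt{R/Q})$. Let $\mathbb P'$ be its product with the uniform law of $(i,y,o)$. Consider $F\ge0$ on the extended space with $\|F\|_{\rm L}\le1$ and $\|F\|_{2,\mathbb P'}\le s'$. The functions $\phi_i(x,a)=\max_{y,o}F(x,i,y,a,o)$ lie in $\mathcal L$, and $R^{-1}\sum_i\|\phi_i\|_{2,\mathbb P}^2\le8s'^2$. By (3.2), every policy of every extension satisfies
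$$\langle\mu^\pi,F\rangle\le\frac1R\sum_iS(\phi_i)\le\frac1R\sum_i\Big(1+\frac{\|\phi_i\|_{2,\mathbb P}}{s'}\Big)\omega_{\mathbb P}(s')\le4\omega_{\mathbb P}(s').$$
Thus the modulus of each extension is at most $4\omega_{\mathbb P}$. Apply Theorem 4.2 with $\hat\Phi=\Phi$. Since $s_Q\le C\ell^2\sqrt{R/Q}$, part 2 follows from (3.2) and Proposition 3.1. ∎

To obtain explicit lower bounds, it remains to evaluate $\omega_\star$.

**Proposition 5.1 (Sharpness of the exponents).** Let $d_X,d_A\ge1$ be integers and $p\ge d_A+2$. There is $c_0>0$, depending only on $d,p,\gamma$, such that the following hold for $0<s\le c_0$.

1. Every model with $\mathcal A=[0,1]^{d_A}$ has $\omega_\star(s)\ge c_0s^{2/(d_A+2)}$.
2. Let $1\le\kappa\le s^{-2d_X/(d+2)}$. Some model satisfies the hypotheses of Proposition 3.2(2), with $L_{\mathsf P},b_X,b_A$ depending only on $d$, and has
$$\kappa_p\le2^{p+1}\kappa,\qquad\omega_\star(s)\ge c_0\kappa^{1/p}s^{2/E_p}.$$

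*Proof.* For $\eta\le1$, take the functions $\frac12(\eta-\|a-\bar a\|_2)_+$, with $\bar a$ on a grid of mesh $2\eta$. They belong to $\mathcal L$, they are positive on disjoint sets, and there are at least $(2\eta)^{-d_A}$ of them. For any $\mathbb P$, one of them has $L^2(\mathbb P)$ norm at most $\eta(2\eta)^{d_A/2}$. The constant policy $\bar a$ gives it the value $\eta/2$. Taking $\eta=s^{2/(d_A+2)}$ and using (3.2) proves part 1.

For part 2, put $w=s^{2/(d+2)}$ and $\tau=(\kappa w^{d_X})^{1/p}\le1$. Let $\mathcal X=[0,1]^{d_X}\times\{0,1\}$ and $\mathcal A=[0,1]^{d_A}$, with $\lambda$ and $\varrho$ uniform. The last state coordinate is a permanent flag, equal to one with probability $\tau$. The other coordinates start uniform and independent of the flag. They stay fixed when the flag is zero. When it is one, they evolve as
$$x'=\big(x_2,\dots,x_{d_X},\,(1-w)a_1+wU\big),\qquad U\sim\mathrm{Unif}[0,1].$$
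This kernel has $L_{\mathsf P}\le\sqrt{d_X+1}$.

Each new coordinate has conditional density at most $1/w$ given the past. Hence, under any policy and at any time, the state has $\lambda$-density at most $2w^{-d_X}$ given flag one, and at most $2$ given flag zero. Jensen's inequality yields
$$\langle\mu^\pi_{\mathcal X},v\rangle\le2^{1/p}\big(1+\tau w^{-d_X/p}\big)\|v\|_{p,\lambda},$$
so $\kappa_p\le2^{p+1}\kappa$.

Put $\eta=2\sqrt{d_X}\,w$, which is at most one for small $c_0$. Take the functions $f=\frac12(\eta-\mathrm{dist}(\cdot,\bar z))_+$, with $\bar z=(\bar x,1,\bar a)$ on a grid of mesh $2\eta$. As before, for any $\mathbb P$ one of them has $L^2(\mathbb P)$ norm at most $\eta(2\eta)^{d/2}\le Cs$.

Consider the policy that enters the coordinates of $\bar x$ in order through $a_1$, and then plays $\bar a$. Given flag one, it is within $\eta/2$ of $\bar z$ at time $d_X$. Thus $S(f)\ge(1-\gamma)\gamma^{d_X}\tau\eta/4$. Since $\tau w=\kappa^{1/p}s^{2/E_p}$, the claim follows from (3.2). ∎

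**Corollary 5.1 (Necessary number of calls).** Fix $d_X,d_A,p,\gamma$ as above. There is $c_1>0$ such that the following holds whenever $0<\epsilon\le c_1$, $1\le\kappa\le(c_1/\epsilon)^{d_X}$ and $R\ge1$. For some $\mathcal M_0$ with $\kappa_p\le2^{p+1}\kappa$, any learner that returns $c_{\hat\alpha}\in\mathcal C^\epsilon(\pi_{\rm E})$ with probability greater than $6/7$ on every extension needs
$$Q=\Omega\Big(R\,\big(\kappa^{1/p}/\epsilon\big)^{E_p}\Big).$$

*Proof.* Define $s$ by $c_0\kappa^{1/p}s^{2/E_p}=3000\epsilon/\gamma$. For small $c_1$, the assumed ranges ensure $s\le c_0$ and $\kappa\le s^{-2d_X/(d+2)}$. Take the model of Proposition 5.1(2). If $Q\le R/s^2$, Theorem 5.1 gives $\Delta(c_{\hat\alpha})>2\epsilon$ with probability at least $1/7$ on some extension. By Proposition 3.1, such a cost is not in $\mathcal C^\epsilon(\pi_{\rm E})$. ∎

The coordinates added in an extension are discrete, so the exponents $d_X$ and $d_A$ are unchanged. The constant $b_A$ is halved and $b_X$ is divided by $4R$. Maximizing over $y$, as in Step 4, shows that $\kappa_p$ grows by a factor of at most four. We draw three conclusions.

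- Taking $p=d_A+2$ shows that Corollary 4.1(b) is optimal jointly in $n$, $\kappa$ and $\epsilon$, up to logarithms, over the stated range.
- Taking $R=1$ and $p>d_A+2$ shows that the exponent in Corollary 4.1(c) is optimal. In particular, the integrability order $1+1/(d_A+1)$ in case (b) cannot be lowered.
- Taking $R=1$ and the largest allowed $\kappa$ gives $Q=\Omega(\epsilon^{-(d+2)})$. So Corollary 4.1(a) has the optimal exponent, even with two cost features.

**Remark 5.1 (Choice of the sampling distribution).** The lower bounds grant the learner $\mu^{\rm E}$, so expert-based sampling cannot improve the worst-case exponent. Sampling from $\mu^{\rm E}$ alone is not even consistent on the extensions, because it never sets $o=1$. It does help under a weaker criterion. By Theorem 4.2(3), mixing $\mu^{\rm E}$ into $\mathbb P$ gives a cost within $L^2(\mathbb P)$-distance $\epsilon$ of the target set after $\tilde O(nK^2/\epsilon^2)$ calls, in any dimension. Each draw from $\mu^{\rm E}$ then uses one further demonstration, stopped at a geometric time.

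**Remark 5.2 (Scope).** Theorem 5.1 is a minimax statement over the extensions of a model, for learners that return a cost in the prescribed class. A particular class of costs may be easier. We have not determined the optimal logarithmic factors. We have also not shown how to attain $\omega_\star$ when no suitable sampling distribution is known in advance.
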